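# THE ACCURACY OF ERROR BOUNDS FOR SIMULATED STATIONARY DENSITIES

Claude

*Autonomous unpublished manuscript*

The scaled squared error of the stationary density look ahead estimator has a weighted chi-squared limit. We show that this limit is reached at rate $1/n$ for $V$-uniformly ergodic kernels with a one-step minorization, a fourth moment bound, and at least five nonzero limiting eigenvalues. Neither the moment order nor the number of eigenvalues can be lowered. In stable autoregressions with Gaussian shocks, the rate holds once the drift takes six values and can fail when it takes five. For a nonconstant drift, no faster rate holds from all initial states, except possibly at finitely many scalings of the drift.

KEYWORDS: Markov processes, simulation, look ahead estimator, Berry–Esseen bounds, lower bounds.

## 1. INTRODUCTION

A DENSITY COMPUTED BY SIMULATION should come with a statement of its error. For the look ahead estimator of Henderson and Glynn (2001), Stachurski and Martin (2008) supplied one by deriving the limiting distribution of the norm deviation. This paper asks how accurate that limit is after $n$ steps of simulation.

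Let $p$ be a density kernel on $\mathbb X\subset\mathbb R^k$ with stationary density $\psi_\infty$, and let $(X_t)_{t\ge1}$ be generated by $p$ from $X_1=x$. The estimator is

$$\psi_\infty^n(y):=\frac1n\sum_{t=1}^n p(X_t,y).$$

Suppose that $p$ is $V$-uniformly ergodic ($V$-UE). That is, for some $\psi_\infty$-integrable $V\ge1$ and some $\alpha<1$,

$$\int V(y)\,|p^t(x,y)-\psi_\infty(y)|\,dy\le C\alpha^tV(x)\qquad(x\in\mathbb X,\ t\ge1).\tag{1}$$

Write $\|\cdot\|$ for the norm of $\mathcal H:=L_2(\mathbb X,\psi_\infty)$, and consider the moment condition

$$\|p(x,\cdot)\|^q\le CV(x)\qquad(x\in\mathbb X).\tag{2}$$

Under (1) and (2) with $q=2$, Stachurski and Martin (2008, Theorem 2 and Corollary 1) showed that $\sqrt n(\psi_\infty^n-\psi_\infty)$ has a centered Gaussian limit in $\mathcal H$, and hence that

$$Q_n:=n\|\psi_\infty^n-\psi_\infty\|^2\ \xrightarrow{\ \mathcal D\ }\ Q:=\sum_{\ell\ge1}\lambda_\ell Z_\ell^2 .$$

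Here the $Z_\ell$ are independent standard normal and the $\lambda_\ell$ are the eigenvalues of the limiting covariance operator $\Gamma$. The largest coverage error of a bound based on the quantiles of $Q$ is governed by

$$\Delta_n(x):=\sup_{r\in\mathbb R}\big|\mathbb P_x\{Q_n\le r\}-\mathbb P\{Q\le r\}\big|.$$

Their result gives no rate for $\Delta_n$.

Our main example is the model they used,

$$X_{t+1}=\mu(X_t)+\Sigma U_{t+1},\qquad (U_t)\overset{\text{IID}}\sim N(0,\mathbb I_k),\tag{3}$$

where $\Sigma$ is invertible and $\mu$ is measurable. Stability is ensured by

$$|\mu(x)|\le a|x|+b\qquad(x\in\mathbb R^k)\tag{4}$$

for some norm $|\cdot|$ and constants $a\in[0,1)$ and $b\ge 0$. The kernel is then bounded and $V$-UE with $V(x)=1+|x|$.

Later work on look ahead estimators has widened their scope (Braun, Li, and Stachurski (2012)) and compared mean squared errors (Azaïs, Henry, and Péchoux (2026)). The closest results on rates concern sums of random vectors. For independent and identically distributed (IID) summands with four moments, the squared norm converges at rate $1/n$. Bentkus and Götze (1997) proved this in dimension nine or more, including infinite dimension, and Götze and Zaitsev (2014) reached dimension five.

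For dependent summands in infinite dimension, the best rates known to us are of order $n^{-1/2}$ or slightly slower (Tikhomirov (1991), Jirak (2018)). In finite dimension, Hervé and Pène (2010) obtained $n^{-1/2}$ for $V$-UE chains. The expansions of Götze and Hipp (1983), also in finite dimension, go further under a conditional Cramér condition. Such a condition can fail in (3), since $\mu(X_t)$ may be discrete.

Section 2 establishes the rate $1/n$ for Markov chains without a Cramér condition. Section 3 gives three lower bounds, concerning the rate itself, the rank of $\Gamma$, and the exponent in (2).

## 2. RATE OF CONVERGENCE, UPPER BOUND

In addition to (1) and (2), we assume that there are a density $\nu$, a constant $\varepsilon\in(0,1)$, and a set $D$ with $\int_D\psi_\infty>0$ such that

$$p(x,\cdot)\ge\varepsilon\nu\qquad(x\in D).\tag{5}$$

In the model (3)–(4), any ball can serve as $D$.

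The argument has three steps, which are carried out in the Appendix. First, (5) implies that, with high probability, the first half of the simulated sum contains an IID sum of length proportional to $n$ that is independent of everything else. By the IID theory, averaging over this component turns the indicator of a ball into a smooth function, with error $O(1/n)$. Second, this smoothness lets us replace the second half of the path by a Gaussian vector and a third-order correction. That Gaussian vector then provides the smoothness needed to replace the first half. Third, the corrections of order $n^{-1/2}$ vanish because the ball is symmetric.

**THEOREM 1:** *Let $p$ be $V$-UE and satisfy (5), and let (2) hold for some $q\in(2,4]$. If the rank of $\Gamma$ is at least five, possibly infinite, then there is a constant $C$ such that*

$$\Delta_n(x)\le CV(x)\,n^{1-q/2}\qquad(x\in\mathbb X,\ n\ge1).$$

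*In particular, the rate is $1/n$ when $q=4$.*

The proof does not use the special form of the summands. It applies to $n^{-1/2}\sum_{t\le n}F(X_t)$ for any measurable $F$ with values in a separable Hilbert space, stationary mean zero, and $\|F\|^q\le CV$.

For the Gaussian model, the rank can be read from the drift. Let $\#\mu\in\{1,2,\dots,\infty\}$ be the number of points in the essential range of $\mu$ with respect to Lebesgue measure.

**COROLLARY 1:** *In the model (3)–(4), the rank of $\Gamma$ is $\#\mu-1$. If $\#\mu\ge6$, then $\Delta_n(x)\le C(1+|x|)/n$.*

This covers every continuous nonconstant drift that satisfies (4).

## 3. RATE OF CONVERGENCE, LOWER BOUNDS

First we ask whether the term of order $1/n$ might also vanish. When dependence is weak, either the initial state shifts the mean of $Q_n$ at that order, or the second moment of $Q_n$ falls short of its limit at that order. Analytic continuation in the scale of the drift extends the resulting lower bound to strong dependence.

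**THEOREM 2:** *Let $\mu$ satisfy (4) with $\#\mu\ge2$, and consider (3) with drift $\theta\mu$. For all $\theta\in(0,1]$ outside a finite set,*

$$\liminf_{n\to\infty}n\Delta_n(x)>0$$

*on a set of initial states with positive Lebesgue measure. If $|\mu(x)|\to\infty$ as $|x|\to\infty$, then this holds for every $\theta\in(0,1]$.*

Thus $1/n$ is the exact order, from such initial states, for every stable linear autoregression with an invertible coefficient matrix. We do not know whether exceptional values of $\theta$ occur for other drifts.

Next consider drifts with few values. Then $Q_n$ is a quadratic function of the numbers of visits to the regimes, and its distribution has atoms. The link between such atoms and lattice point counts goes back to Esseen (1945), and it is the known obstruction below dimension five in the IID theory. The next result shows that it arises within (3), in the norm used above.

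**THEOREM 3:** *In the model (3)–(4), if $\#\mu=2$, then $\liminf_n\sqrt n\,\Delta_n(x)>0$ for all $x$. For each $d\in\{2,3,4\}$, there is a model (3)–(4) on $\mathbb R^d$ with $\#\mu=d+1$ such that, for some $c>0$,*

$$\Delta_n(x)\ge c\,\frac{\log\log n}{n}$$

*for all $x$ and all large $n$ divisible by $d+1$.*

Hence the number five in Theorem 1 and the number six in Corollary 1 cannot be lowered.

Finally, the power of $n$ in Theorem 1 is the best possible for each $q$. The mechanism is the familiar one of a single large summand.

**THEOREM 4:** *For each $q\in[2,4]$, there is a $V$-UE kernel that satisfies (2) and (5), has $\Gamma$ of infinite rank, and satisfies*

$$\Delta_n(x)\ge c\,n^{1-q/2}(\log n)^{-2-q/2}$$

*for some $c>0$, all $x$, and all large $n$.*

The case $q=2$ shows that the hypotheses of Stachurski and Martin (2008) alone imply no polynomial rate.

## APPENDIX

### *Preliminaries*

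Put $F(x):=p(x,\cdot)-\psi_\infty$ and $S_n:=n^{-1/2}\sum_{t\le n}F(X_t)$, so that $Q_n=\|S_n\|^2$ and $\|F\|\le CV^{1/q}$. Let $\delta_n:=n^{1-q/2}\ge 1/n$. Write $P\Phi(x):=\int\Phi(y)p(x,y)\,dy$, let $\bar\Phi$ be the stationary mean of $\Phi$, and let $\mathbb E[Y;E]:=\mathbb E[Y\mathbb 1_E]$. Until the end of the proof of Theorem 1, its hypotheses are in force, and constants do not depend on $n$, $x$, $z$, or $r$. We may take $n$ large.

By (1), $P^tV\le CV$. Suppose that $\Phi$ takes values in a separable Banach space and $\|\Phi\|\le CV^\gamma$ with $0<\gamma\le1$. Then (1) and Hölder's inequality give $\|P^t\Phi-\bar\Phi\|\le C\alpha^{\gamma t}V^\gamma$. Hence $\hat\Phi:=\sum_{t\ge0}(P^t\Phi-\bar\Phi)$ satisfies

$$\|\hat\Phi\|\le CV^\gamma,\qquad \Phi+P\hat\Phi=\bar\Phi+\hat\Phi.\tag{6}$$

Set $G:=\hat F$ and $M_t:=G(X_{t+1})-PG(X_t)$. The $M_t$ are martingale differences, and

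$$S_n=z_0+Y_n-n^{-1/2}G(X_{n+1}),\qquad z_0:=n^{-1/2}G(x),\quad Y_m:=n^{-1/2}\sum_{t\le m}M_t.\tag{7}$$

Thus $\Gamma$ is the stationary covariance of $M_1$.

Tensors carry the projective norm, so bounded multilinear forms act on them as bounded linear functionals. Define

$$\Phi_2(x):=\tfrac12\mathbb E_xM_1^{\otimes2},\qquad \Phi_3(x):=\mathbb E_x\big[\tfrac16M_1^{\otimes3}+M_1\otimes\hat\Phi_2(X_2)\big],$$

except that $\Phi_3:=0$ if $q<3$. Then $\|\Phi_j\|\le CV^{j/q}$ and $\bar\Phi_2=\Gamma/2$.

Let $W_\Lambda$ be centered Gaussian with covariance $\Lambda$. For a tensor $\kappa$ of order three, define

$$T_m^{\Lambda,\kappa}\varphi:=g+mn^{-3/2}\nabla^3g[\kappa],\qquad g(z):=\mathbb E\varphi\big(z+\sqrt{m/n}\,W_\Lambda\big),$$

and put $T_m:=T_m^{\Gamma,\bar\Phi_3}$. Let $\mathbb 1_r$ be the indicator of $\{z:\|z\|^2\le r\}$, and let $\omega(z):=(1+\|z\|^2)^6$. Call $\varphi$ *regular* if it is of class $C^8$ and $\|\nabla^j\varphi\|\le\omega$ for $0\le j\le8$.

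We use the following theorem, due to Bentkus and Götze (1997) for infinite rank and to Götze and Zaitsev (2014, Section 2) for finite rank. Let $\xi_1,\xi_2,\dots$ be IID and centered, with $\mathbb E\|\xi_1\|^4<\infty$ and covariance $\Lambda$ of rank at least five. Put $\kappa:=\mathbb E\xi_1^{\otimes3}/6$. Then

$$\Big|\mathbb E\,\mathbb 1_r\Big(z+n^{-1/2}\sum_{i\le n}\xi_i\Big)-T_n^{\Lambda,\kappa}\mathbb 1_r(z)\Big|\le\frac{C(1+\|z\|)^6}{n},\tag{8}$$

where $C$ depends only on the law of $\xi_1$. (The theorem is applied in the closed span of the support of $\xi_1$. A component of $z$ orthogonal to that span merely changes $r$.)

**LEMMA 1:** *Suppose that $\Lambda$ has rank at least 30, or that $\mathcal H$ is finite dimensional and $\Lambda$ is invertible. Fix $c>0$. Then $g(z):=\mathbb E\,\mathbb 1_r(z+\sqrt s\,W_\Lambda)$ satisfies $\|\nabla^jg(z)\|\le C(1+\|z\|)^j$ for $j\le12$, uniformly in $r$ and $s\in[c,1]$. In particular, $T_m^{\Lambda,\kappa}\mathbb 1_r/C$ is regular for $cn\le m\le n$.*

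PROOF: In the second case, differentiate the Gaussian density. In the first, the characteristic function of $\|z+\sqrt sW_\Lambda\|^2$ is

$$\chi_z(t)=\det(I-2its\Lambda)^{-1/2}\exp\{it\langle(I-2its\Lambda)^{-1}z,z\rangle\}.$$

The determinant factor is $O((1+|t|)^{-15})$, and the exponent has nonpositive real part. For $j\ge1$, the $j$th derivative in $z$ is therefore at most $C|t|(1+|t|)^{j-16}(1+\|z\|)^j$. Now differentiate under the integral in

$$g(z)-g(0)=\frac1{2\pi}\int e^{-itr}\,\frac{\chi_0(t)-\chi_z(t)}{it}\,dt.$$

*Q.E.D.*

The next lemma combines Lindeberg's replacement argument with the standard device of a perturbed test function. Define

$$E_m:=\{V(X_t)\le\eta n^{q/2}\text{ for all }t\le m+1\},$$

with $\eta\in(0,1]$ chosen as follows. Fix $i_0$ with $P^{i_0}V\le V/4+C$. On $E_m$, the increments of $Y$ up to time $m$ are at most $C\eta^{1/q}$. Since $\log\omega$ is Lipschitz, we can fix $\eta$ so small that $\omega(Y_j)$ changes by a factor of at most two in $i_0$ such steps.

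Markov's inequality gives $\mathbb P_x(E_n^c)\le C\delta_nV(x)$. Theorem 1 is trivial if $V(x)>\eta n^{q/2}$, so we consider only initial states with $V(x)\le\eta n^{q/2}$. For these, $\|z_0\|\le C$.

**LEMMA 2:** *For $m\le n$,*

$$\mathbb E_x[\omega(Y_m)V(X_{m+1});E_m]\le CV(x).\tag{9}$$

*If $\varphi$ is regular, and either $\vartheta=0$, or $\vartheta=1$ and $m\ge n/2$, then*

$$\big|\mathbb E_x[\varphi(z+Y_m-\vartheta n^{-1/2}G(X_{m+1}));E_m]-T_m\varphi(z)\big|\le C\delta_n\,\omega(z)V(x).\tag{10}$$

PROOF: Let $u_j:=T_j\varphi$. The heat equation for Gaussian averages gives

$$u_{j+1}=u_j+n^{-1}\nabla^2u_j[\bar\Phi_2]+n^{-3/2}\nabla^3u_j[\bar\Phi_3]+O(n^{-2}\omega),\tag{11}$$

and $\nabla^iu_{j+1}=\nabla^iu_j+O(\omega/n)$ for $i=2,3$. These estimates use at most eight derivatives of $\varphi$. Define

$$w_j^0(z,x):=u_j(z)+n^{-1}\nabla^2u_j(z)[\hat\Phi_2(x)]+n^{-3/2}\nabla^3u_j(z)[\hat\Phi_3(x)],$$

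$$w_j(z,x):=w_j^0(z,x)-\vartheta n^{-1/2}\nabla\varphi(z)[P^jG(x)].$$

Put $e:=n^{-1/2}(V(x)+V(X_2))^{1/q}$. Then $\mathbb E_xe^q\le Cn^{-q/2}V(x)$ and $\mathbb E_xe^2\le CV(x)/n$.

On $E_1$ we have $e\le C$. By Taylor's theorem, $w_j^0(z+Y_1,X_2)$ differs there by $O(\omega(z)e^q)$ from

$$\begin{aligned}&u_j+n^{-1/2}\nabla u_j[M_1]+n^{-1}\nabla^2u_j\big[\tfrac12M_1^{\otimes2}+\hat\Phi_2(X_2)\big]\\&\qquad+n^{-3/2}\nabla^3u_j\big[\tfrac16M_1^{\otimes3}+M_1\otimes\hat\Phi_2(X_2)+\hat\Phi_3(X_2)\big].\end{aligned}$$

Here all derivatives are evaluated at $z$, and the second line is omitted if $q<3$. Off $E_1$ we have $e\ge\eta^{1/q}$, so the displayed expression is itself $O(\omega(z)e^q)$. By (6) and (11), its unrestricted expectation is $w_{j+1}^0(z,x)+O(n^{-2}\omega(z)V(x))$.

For the remaining term of $w_j$, use $\|P^jG\|\le C\rho^jV^{1/q}$, where $\rho:=\alpha^{1/q}$. Replacing $\nabla\varphi(z+Y_1)$ by $\nabla\varphi(z)$ and removing the restriction to $E_1$ each cost $O(\rho^j\omega(z)\mathbb E_xe^2)$. Altogether,

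$$\big|\mathbb E_x[w_j(z+Y_1,X_2);E_1]-w_{j+1}(z,x)\big|\le C(n^{-q/2}+\rho^j/n)\,\omega(z)V(x).\tag{12}$$

Moreover, $w_0(z,x)$ and $w_m(z,x)$ are within $C\omega(z)V(x)/n$ of $\varphi(z-\vartheta n^{-1/2}G(x))$ and $T_m\varphi(z)$, respectively.

Let $v_m$ be the left side of (9), and let $v^*:=\max_{0\le m\le n}v_m<\infty$. Sum (12) along the path, using $\omega(z+z')\le C\omega(z)\omega(z')$. This proves (10) with $v^*$ in place of $V(x)$.

Apply that bound to a regular multiple of $\omega$, with $z=0$ and $\vartheta=0$. It gives $\mathbb E_x[\omega(Y_m);E_m]\le C+C\delta_nv^*$. By the choice of $\eta$,

$$v_{m+i_0}\le2\,\mathbb E_x[\omega(Y_m)P^{i_0}V(X_{m+1});E_m]\le v_m/2+C+C\delta_nv^*,$$

while $v_m\le CV(x)$ for $m<i_0$. Since $\delta_n\to0$, it follows that $v^*\le CV(x)$ for large $n$. *Q.E.D.*

We now extract the IID component by means of Nummelin's (1978) splitting, which Bolthausen (1982) used for scalar Berry–Esseen bounds. From here to the end of the proof of Theorem 1, $m:=\lfloor n/2\rfloor$.

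**LEMMA 3:** *Let $d$ be finite and at most the rank of $\Gamma$. There are $c>0$ and, on an enlarged probability space, bounded centered IID vectors $\xi_i$ whose covariance has rank at least $d$, with the following properties. Put $N:=\lfloor cn\rfloor$ and $A:=n^{-1/2}\sum_{i\le N}\xi_i$. For large $n$, there are a $\sigma$-field $\mathscr G$ independent of $A$ and an event $\Omega\in\mathscr G$ such that:*

(i) *$\mathbb P_x(\Omega^c)\le CV(x)/n$;*

(ii) *on $\Omega$, the variables $Y_m-A$, $\mathbb 1_{E_m}$, and $(X_t)_{t>m}$ are $\mathscr G$-measurable;*

(iii) *given $\mathbb 1_\Omega$, $A\mathbb 1_\Omega$, and $X_1,\dots,X_{m+1}$, the process continues from $X_{m+1}$ with kernel $p$.*

PROOF: Given $X_t$, draw $J_t\in\{0,1\}$ with success probability $\varepsilon\mathbb 1_D(X_t)$. If $J_t=1$, draw $X_{t+1}$ from $\nu$. Otherwise draw it from the density proportional to $p(X_t,\cdot)-\varepsilon\mathbb 1_D(X_t)\nu$. The law of $(X_t)$ is unchanged.

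Start this process from $\nu$, and project $\sum_{t\le\ell}F(X_t)$ onto the span of $d$ orthonormal eigenvectors of $\Gamma$ with positive eigenvalues. After scaling, the projection has a nondegenerate normal limit (Meyn and Tweedie (1993, Theorem 17.0.1)). The convergence is uniform over half-spaces (Ranga Rao (1962)), so the supremum of the probabilities of affine hyperplanes tends to zero. On the other hand, $\mathbb P_\nu\{J_\ell=1\}\to\varepsilon\int_D\psi_\infty>0$. We can therefore fix $\ell$ and $K$ such that the probability of

$$\mathcal E:=\Big\{J_\ell=1,\ \max_{t\le\ell}V(X_t)\le K\Big\}$$

exceeds that supremum. Given $\mathcal E$, the sum $\sum_{t\le\ell}F(X_t)$ is bounded and has covariance of rank at least $d$.

Now start from $x$, and cut the process $(X_t,J_t)$ into consecutive windows of length $\ell$. Call a window *special* if the preceding window ends with $J=1$ and its own content lies in $\mathcal E$. After any window that ends with $J=1$, the future has one and the same law. We may thus generate the process by deciding first whether a window is special and, if it is, filling it with the next element of an independent IID list drawn from $\mathbb P_\nu(\cdot\mid\mathcal E)$. No later draw depends on that element.

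Let $\xi_i$ be the centered sum of $F$ over the $i$th element of the list. Let $\mathscr G$ be generated by the positions of the special windows, the contents of the other windows, and the list beyond its first $N$ elements. Let $\Omega$ be the event that at least $N$ special windows are completed by time $m$. Then (ii) holds once $\eta n^{q/2}\ge K$, because

$$\sqrt n\,Y_m=\sum_{t\le m}F(X_t)+G(X_{m+1})-G(x).$$

Property (iii) holds because $\mathbb 1_\Omega$ and $A\mathbb 1_\Omega$ are functions of $(X_t,J_t)_{t\le m}$.

Finally, let $I_i$ indicate that window $i$ is special, and put $\pi:=\varepsilon\,\mathbb P_\nu(\mathcal E)\int_D\psi_\infty$. By (1),

$$|\mathbb E_x(I_i-\pi)(I_j-\pi)|\le C\alpha^{|i-j|}V(x).$$

Chebyshev's inequality gives (i) with $c=\pi/(4\ell)$. *Q.E.D.*

### *Proof of Theorem 1*

Suppose first that $\Gamma$ has infinite rank, and apply Lemma 3 with $d=30$. Put $T_A:=T_N^{\Lambda,\kappa}$, where $\Lambda$ and $\kappa$ belong to $\xi_1$ as in (8). After rescaling, (8) gives

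$$|\mathbb E\varphi(z+A)-T_A\varphi(z)|\le C\omega(z)/n\tag{13}$$

for $\varphi=\mathbb 1_r$. The same bound holds for regular $\varphi$: expand to third order in each bounded summand and use the analogue of (11).

Let $B:=z_0+Y_m-A$. The function $\omega$ is convex, and $A$ is centered and independent of $\mathscr G$. Jensen's inequality given $\mathscr G$, followed by (9), yields

$$\mathbb E_x[\omega(S_n-A);\Omega\cap E_n]+\mathbb E_x[\omega(B)V(X_{m+1});\Omega\cap E_m]\le CV(x).\tag{14}$$

Write $\simeq$ for equality up to $C\delta_nV(x)$. We claim that

$$\begin{aligned}\mathbb P_x\{Q_n\le r\}&\simeq\mathbb E_x[T_A\mathbb 1_r(S_n-A);\Omega\cap E_n]\\&\simeq\mathbb E_x[T_{n-m}T_A\mathbb 1_r(B);\Omega\cap E_m]\\&\simeq\mathbb E_x[T_{n-m}\mathbb 1_r(z_0+Y_m);\Omega\cap E_m]\\&\simeq\mathbb E_x[T_{n-m}\mathbb 1_r(z_0+Y_m);E_m]\\&\simeq T_mT_{n-m}\mathbb 1_r(z_0).\end{aligned}\tag{15}$$

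Lemma 1 supplies the regularity needed in each line.

For the first line, discard the complement of $\Omega\cap E_n$, condition on $\mathscr G$, and use (13) and (14).

For the second, condition as in Lemma 3(iii). Apply (10) to the remaining $n-m$ steps, with $\varphi=T_A\mathbb 1_r$, $z=B$, and $\vartheta=1$. The error is controlled by (14).

For the third, note that $T_{n-m}T_A\mathbb 1_r=T_AT_{n-m}\mathbb 1_r$, since Gaussian averages and derivatives commute. Apply (13), given $\mathscr G$, to $\varphi=T_{n-m}\mathbb 1_r$, and use (14).

For the fourth, use $|T_{n-m}\mathbb 1_r|\le1+Cn^{-1/2}\omega^{1/2}$. By Lemma 3(i), (9), and the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $CV(x)/n$.

The fifth line is (10) with $\vartheta=0$.

Now $g(z):=\mathbb E\,\mathbb 1_r(z+W_\Gamma)$ is even, so its odd derivatives vanish at zero. Since $\|z_0\|\le Cn^{-1/2}V(x)^{1/q}$,

$$T_mT_{n-m}\mathbb 1_r(z_0)=g(z_0)+n^{-1/2}\nabla^3g(z_0)[\bar\Phi_3]+O(1/n)=g(0)+O(V(x)/n).\tag{16}$$

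As $g(0)=\mathbb P\{Q\le r\}$, this settles the case of infinite rank.

Suppose next that $\Gamma$ has finite rank $d\ge5$, and apply Lemma 3 with this $d$. Let $\Pi$ be the orthogonal projection onto the range of $\Gamma$, and let $\Pi^\perp:=I-\Pi$. The function $x\mapsto\mathbb E_x\|\Pi^\perp M_1\|^2$ is at most $CV$ and has stationary mean zero. Hence (1) and (7) give

$$\mathbb E_x\|\Pi^\perp S_n\|^2\le CV(x)/n.\tag{17}$$

Conditioning on $\mathscr G$ shows that the left side is at least $\mathbb P_x(\Omega)(N/n)\mathbb E\|\Pi^\perp\xi_1\|^2$. Letting $n\to\infty$, we find that $\Pi^\perp\xi_1=0$. Thus $\Lambda$ is invertible on $\Pi\mathcal H$.

The first line of (15) holds as before. Its integrand equals $T_A\mathbb 1_{r'}(\Pi S_n-A)$, where $r':=r-\|\Pi^\perp S_n\|^2$. For $z\in\Pi\mathcal H$, the quantity $T_A\mathbb 1_r(z)$ is the integral, over a ball of radius $\sqrt r$, of a function bounded by $Ce^{-c\|y\|^2}$. Its derivative in $r>0$ is therefore bounded by $Cr^{-1/2}\min\{1,r^{(d-1)/2}\}\le C$, and it vanishes for $r\le0$.

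By (17), we may replace $r'$ by $r$. The rest of (15) and (16) now applies to $\Pi F$ in the space $\Pi\mathcal H$, by the second case of Lemma 1. *Q.E.D.*

### *Proof of Corollary 1*

Let $\phi$ be the density of $\Sigma U_1$. Since $p>0$, we have $\Gamma h=0$ if and only if $\langle h,G(y)\rangle=\langle h,PG(x)\rangle$ for almost all $(x,y)$. In that case both sides equal the same constant, so $\langle h,F\rangle=\langle h,G-PG\rangle=0$ almost everywhere. The converse follows from $G=\sum_tP^tF$.

Thus the closed range of $\Gamma$ is spanned by the functions $\phi(\cdot-z)-\psi_\infty$, with $z$ in the essential range of $\mu$. Distinct translates of $\phi$ are linearly independent, and $\psi_\infty$ is a mixture of these translates. The span therefore has dimension $\#\mu-1$. Since $p$ is bounded, Theorem 1 applies with $q=4$. *Q.E.D.*

### *Proof of Theorem 2*

*Step 1: Reduction to moments.* Fix the model and $x$, and take $V=1+|\cdot|$ and $q=4$. The $X_t$ have uniformly bounded moments of every order, so $\mathbb P_x(E_n^c)$ decays faster than any power of $n$. Also $\|S_n\|\le C\sqrt n$. Hence (10) with $m=n$, together with the symmetry argument in (16), gives

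$$|\mathbb E_x\varphi(S_n)-\mathbb E\varphi(W_\Gamma)|\le C/n$$

for every even regular $\varphi$.

For $j\in\{1,2\}$ and $u\in(0,1]$, write $s^j=s^je^{-us}+s^j(1-e^{-us})$. The first term has finite total variation $C_u$ on $[0,\infty)$. The second, evaluated at $s=\|z\|^2$, is $Cu$ times a regular function. Therefore

$$n|\mathbb E_xQ_n^j-\mathbb EQ^j|\le C_u\,n\Delta_n(x)+Cu.$$

Since $u$ is arbitrary, it suffices to show that $n(\mathbb E_xQ_n^j-\mathbb EQ^j)$ has a nonzero limit for $j=1$ or $j=2$.

*Step 2: The limits are analytic in $\theta$.* We use Nagaev's (1957) spectral method. Let $p_\theta(x,y):=\phi(y-\theta\mu(x))$. For complex $\theta$,

$$|p_\theta(x,y)|\le p_{\operatorname{Re}\theta}(x,y)\exp\{C(\operatorname{Im}\theta)^2(1+|x|^2)\}.$$

Put $\tilde V(x):=e^{c|x|^2}$, with $c$ small enough that, in particular, $\int\tilde V^2\phi<\infty$. By (4), there is a $\gamma<1$ such that, in a thin complex neighborhood of $[0,1]$,

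$$\int|p_\theta(x,y)|\tilde V(y)\,dy\le C\tilde V(x)^\gamma,\qquad|p_\theta(x,y)|\le C\tilde V(x)^{(1-\gamma)/4}.\tag{18}$$

Thus $P_\theta$ is a holomorphic family of operators on the space with norm $\sup|h|/\tilde V$. For real $\theta$ the chain is $\tilde V$-UE, because (18) is a geometric drift condition and compact sets are small (Meyn and Tweedie (1993, Chap. 16)). So 1 is a simple eigenvalue, and the rest of the spectrum lies in a disk of radius less than one.

By analytic perturbation theory (Kato (1976, Chap. VII)), the stationary functional $\pi_\theta$ extends holomorphically near $[0,1]$. So does the stationary density $\psi_\theta(y)=\pi_\theta(p_\theta(\cdot,y))$, and

$$|\psi_\theta(y)|\le C\sup_x|p_\theta(x,y)|/\tilde V(x)\le Ce^{-c'|y|^2}.\tag{19}$$

The function $f_\theta(x,y):=(p_\theta(x,y)-\psi_\theta(y))/\theta$ has a removable singularity at $\theta=0$. By the maximum principle, it obeys the second bound in (18).

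For $j\in\{1,2\}$, define

$$Lh(x):=\prod_{l=1}^{2j}\big(1+\zeta_lf_\theta(x,y_l)\big)\,P_\theta h(x).$$

For real $\theta$, the coefficient of $\zeta_1\cdots\zeta_{2j}$ in $L^n1(x)$ is $\mathbb E_x\prod_l\sum_{t\le n}f_\theta(X_t,y_l)$. By (18), $L$ is a holomorphic perturbation of $P_\theta$, uniformly in the $y_l$. For small $\zeta$, and locally in $\theta$, it follows that

$$L^n1=\lambda^nv+O(\rho^n\tilde V)$$

for some $\rho<1$. Here $\lambda$ and $v$ are holomorphic in $(\zeta,\theta)$ and bounded uniformly in the $y_l$. Since $\pi_\theta f_\theta(\cdot,y)=0$, the function $\log\lambda$ has no constant or linear term in $\zeta$. The coefficient above is therefore a polynomial in $n$ of degree at most $j$, up to $O(\rho^n\tilde V)$.

Set the $y_l$ equal in pairs and integrate against $\psi_\theta$, using (19). Let $\beta_j(x,\theta)$ be the resulting coefficient of $n^{j-1}$. It is holomorphic near $[0,1]$ and is $O(\tilde V(x))$. The moments of $Q_n$ converge to those of $Q$ by Step 1, so

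$$n(\mathbb E_xQ_n^j-\mathbb EQ^j)\to\theta^{2j}\beta_j(x,\theta)\qquad(0<\theta\le1).$$

*Step 3: The value at zero.* At $\theta=0$, the states $X_2,X_3,\dots$ are IID with density $\phi$. The summand is

$$f_0(x,\cdot)=-\Big(\mu(x)-\int\mu\phi\Big)^{\!\top}\nabla\phi\ \in L_2(\mathbb R^k,\phi).$$

It is centered, and $\sigma^2:=\mathbb E\|f_0(X_2,\cdot)\|^2$ is positive because $\#\mu\ge2$. Direct calculation gives $\beta_1(x,0)=\|f_0(x,\cdot)\|^2-\sigma^2$.

Suppose that this vanishes almost everywhere. Drawing $X_1$ from $\phi$ as well, we obtain

$$\mathbb E\Big\|\sum_{t\le n}f_0(X_t,\cdot)\Big\|^4=n^2\sigma^4+2n(n-1)\,\mathbb E\langle f_0(X_1,\cdot),f_0(X_2,\cdot)\rangle^2 .$$

The last expectation is the squared Hilbert–Schmidt norm of a nonzero covariance operator. Hence $\int\beta_2(x,0)\phi(x)\,dx<0$.

In either case, the holomorphic function $\theta\mapsto\int(\beta_1^2+\beta_2^2)(x,\theta)\phi(x)\,dx$ is positive at zero. It has only finitely many zeros in $[0,1]$, which proves the first assertion.

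*Step 4: Drifts that tend to infinity.* Fix $\theta\in(0,1]$, and suppose that $\beta_1(\cdot,\theta)=0$ almost everywhere. Separate the first summand in $\mathbb E_x\|\sum_{t\le n}F(X_t)\|^2$ and let $n\to\infty$. This gives

$$\|F(x)\|^2+2\langle F(x),PG(x)\rangle=\operatorname{tr}\Gamma\qquad\text{for almost all }x.\tag{20}$$

By (19), $\|p(x,\cdot)\|\le Ce^{-c''|\mu(x)|^2}$, while $\|PG(x)\|\le C(1+|\mu(x)|)$. Put $h:=-\langle\psi_\infty,G\rangle$. As $|x|\to\infty$,

$$\langle F,PG\rangle=Ph+o(1),\qquad h-Ph\to\|\psi_\infty\|^2>0.$$

Let $\tau$ be the entrance time of a ball outside which $h-Ph\ge c>0$. Since $|h|\le CV^{1/4}$, the variables $h(X_t)$ are uniformly integrable, and optional stopping gives $h(x)\ge c\,\mathbb E_x\tau-C$. For each fixed $t$, $|X_t|\to\infty$ in probability as $|x|\to\infty$. Hence $\mathbb E_x\tau\to\infty$, and so $\langle F,PG\rangle\to\infty$. This contradicts (20). *Q.E.D.*

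### *Proof of Theorem 3*

When $\#\mu\ge2$, the law of $Q$ is continuous. Thus $\Delta_n(x)$ is at least half the mass of any atom of $Q_n$.

If $\#\mu=2$, then $Q_n$ is a function of the number of visits to one regime. This count has variance $O(n)$ by (1), so it has an atom of mass at least $cn^{-1/2}$.

Now let $d\in\{2,3,4\}$ and $\Sigma=\mathbb I_d$. In the hyperplane $\{x_1=0\}$, let $v_1,\dots,v_d$ be the vertices of a regular simplex with center $v_0:=0$ and radius $R$. Partition $\mathbb R$ into intervals $I_0,\dots,I_d$ of equal standard normal probability, and put $\mu(x):=v_i$ when $x_1\in I_i$. From time two on, the regimes are IID and uniform.

Let $p_i:=\phi(\cdot-v_i)$, and let $N_i$ count the visits to regime $i$ up to time $n$. Then $\psi_\infty$ is the average of the $p_i$, and

$$n(\psi_\infty^n-\psi_\infty)=\sum_{i=1}^d\Big(N_i-\frac n{d+1}\Big)(p_i-p_0).$$

By symmetry, the vectors $p_i-p_0$ have a common norm in $L_2(\mathbb R^d,\psi_\infty)$ and a common pairwise inner product $\gamma(R)$, which is continuous in $R$. As $R\to0$, $\gamma(R)/R^2$ tends to a positive multiple of $v_1^\top v_2/R^2=-1/(d-1)$. As $R\to\infty$, $\gamma(R)\to(d+1)^{-1}\int\phi^3>0$. Choose $R$ with $\gamma(R)=0$.

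For $n$ divisible by $d+1$, the variable $nQ_n$ is now a fixed multiple of the squared length of the integer vector $(N_i-n/(d+1))_{i=1}^d$. By Stirling's formula, each integer vector of length at most $\sqrt n$ has probability at least $cn^{-d/2}$.

Let $r_d(l)$ count the representations of $l$ as a sum of $d$ squares. The product of the odd primes below $\frac12\log n$ is $n^{1/2+o(1)}$, so it has an odd multiple $l\in[n/3,n]$. Jacobi's four-square formula and Mertens' theorem give

$$r_4(l)=8\sum_{j\mid l}j\ \ge\ 8l\prod_{j\mid l,\ j\text{ prime}}(1+1/j)\ \ge\ cn\log\log n.$$

Fixing $4-d$ of the coordinates shows that $r_4(l)\le(2\sqrt n+1)^{4-d}\max_{l'\le n}r_d(l')$. Hence $r_d(l')\ge cn^{d/2-1}\log\log n$ for some $l'\le n$. The corresponding atom of $Q_n$ has mass at least $c(\log\log n)/n$. *Q.E.D.*

### *Proof of Theorem 4*

Let $\mathbb X=[0,1)^3$. Choose $L:[0,1)\to[1,\infty)$ such that $\{L>s\}$ has measure $\frac12s^{-q/2}(1+\log s)^{-2}$ for all $s\ge1$. Define

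$$p(x,y):=L(x_1)\,\mathbb 1\{y_3\in[x_2,\ x_2+1/L(x_1))\bmod1\}.$$

The two-step kernel is identically one, so $\psi_\infty\equiv1$. The function $V(x):=L(x_1)^{q/2}=\|p(x,\cdot)\|^q$ is integrable, and $\int V(y)|p(x,y)-1|\,dy\le2\int V$. Thus (1) and (2) hold. Condition (5) holds with $D=\{x:L(x_1)=1\}$.

Since $PF=0$, the operator $\Gamma$ is the stationary covariance of $F$. For each $j\ge1$, the function $\cos(2\pi jy_3)$ is an eigenvector with eigenvalue $\int(L/\pi j)^2\sin^2(\pi j/L)>0$. So the rank is infinite.

The variable $Q$ has a finite exponential moment. Hence $\mathbb P\{Q>K\log n\}\le n^{-2}$ for some $K$ and all large $n$. Suppose that one of the kernels $p(X_t,\cdot)$, $t\le n$, has height $L>4Kn\log n$. Then $\psi_\infty^n-1\ge L/(2n)$ on a set of measure $1/L$, and so $Q_n\ge L/(4n)>K\log n$.

The heights at times $2,\dots,n$ are IID, so this event has probability at least

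$$cn\,(n\log n)^{-q/2}(\log n)^{-2}.$$

Subtracting $n^{-2}$ proves the claim. *Q.E.D.*
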